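# QUAESTOR: Self-Financing Multi-Requester Crowd Sensing in Large Markets, with a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-requester mobile crowd sensing (MCS), one hired worker serves many requesters. The CENTURION double auction for this market is truthful and runs in polynomial time, but it may need a subsidy, and it promises only non-negative welfare. We determine what can be guaranteed without a subsidy in *large markets*. These have $M$ requesters and $N$ workers, and no worker supplies more than an $O(\epsilon^5/\log^3(M+N))$ share of what a task needs. Our benchmark is the optimal welfare when accuracy requirements are raised by a factor $1+\epsilon$ and costs are multiplied by $\alpha$.

We propose QUAESTOR, a prior-free, polynomial-time double auction that is truthful, individually rational and free of deficit for every outcome of its coins. In expectation it obtains a $1-1/(M+N)$ fraction of the benchmark with $\alpha=O(\epsilon^{-1}\log^2M)$. For fixed $\epsilon$ this order is optimal under the randomized Gap Exponential Time Hypothesis (Gap-ETH), even for Bayesian mechanisms that know all costs. If either truthfulness or polynomial time is given up, $\alpha=O(\log M)$ suffices. Under that hypothesis, therefore, the prices of incentives and of computation multiply, although every participant holds only one private number.

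## I. Introduction

An MCS platform buys noisy labels from workers, aggregates them, and sells the results to requesters. Jin, Su and Nahrstedt [1] modeled this market in their CENTURION framework. It differs from an ordinary exchange in two ways. A requester needs a whole team of workers to reach her accuracy target, and a worker is paid once for a bundle of tasks that belong to different requesters. They showed that the optimal welfare cannot be efficiently approximated within any factor unless P = NP, and they designed a truthful auction with non-negative welfare.

Two needs of a platform remain unmet. First, non-negative welfare is also achieved by closing the market. Second, the platform may lose money. If a requester of value $v$ needs all of $k$ nearly costless workers, critical payments charge her almost nothing and pay the workers almost $kv$.

We therefore ask how much welfare a truthful, polynomial-time, *self-financing* platform can guarantee. Since ordinary approximation is impossible, we look for the smallest $\alpha$ such that the platform competes with the value of any solution minus $\alpha$ times its cost. The solution we compare with must meet slightly higher accuracy requirements, which lets the platform turn away workers who ask too much.

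All results concern large markets and this benchmark (Definitions 1 and 4). This paper makes the following contributions.

- We propose QUAESTOR (QUality-Aware sElf-financing Sensing aucTiOn for multiple Requesters), which achieves $\alpha=O(\epsilon^{-1}\log^2M)$ in polynomial time. Values and costs are both private, and no prior is used. The factor depends neither on team sizes nor on the range of the costs.
- We prove that, for fixed $\epsilon$ and under randomized Gap-ETH, no truthful, self-financing, polynomial-time mechanism achieves $\alpha=o(\log^2M)$. A much weaker assumption gives the same bound up to a $\log\log M$ factor.
- We show that the second logarithm comes from combining the requirements. With unlimited time, the optimal factor is $\Theta(\epsilon^{-1}\log M)$. Without truthfulness, $O(\log M)$ is achievable in polynomial time.

Section II discusses earlier work and Section III gives the model. Section IV contains the hardness proof and the mechanism. Section V analyzes two baselines, and Section VI concludes.

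## II. Related Work

Efficient trade generally requires a subsidy [2]. With known priors, half of the optimal gains from trade is attainable in bilateral trade [3] and in matching markets [4], where goods are not shared. Deng et al. [5] give value-minus-cost guarantees for one buyer with a public submodular valuation. Gollapudi et al. [6] study two-sided cost sharing with priors.

The closest literature is cost sharing with *public* costs, usually measured by social cost [7]. Logarithmic guarantees are known for set cover in polynomial time [8], [9], and for subadditive costs with unlimited time [10], [11]. One logarithm is necessary [12]. General reductions obtain cost recovery by multiplying an approximation ratio by a logarithm [13], [14]. We show that such a product is unavoidable for our welfare benchmark, and make no such claim for the social cost ratio. Conflicts between truthfulness and polynomial time are known for multi-parameter bidders [15] and for black-box reductions [16]. Ours concerns an explicit single-parameter market with a budget constraint.

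On the workers' side, truthful team procurement can overpay by a factor proportional to the team size [17]. Large-market assumptions are standard in budget-feasible crowdsourcing [18].

We use several known ideas. Our requester stage is an egalitarian mechanism in the sense of [10], with a standard rounding of a density linear program as in [21]. Our worker stage adapts multiplicative weights for random-order linear programs [19], [20]. The lemma that joins the two stages uses Maurey's sampling argument [22]. In the hardness proof, Observation 1 is Dinur and Steurer's argument for expanding games [23], and the treatment of long label lists follows Håstad [24]. The use of many scales is inspired by hardness results for unique coverage [25], [26].

## III. Preliminaries

### A. System Overview

We use the market of [1]. There are $M$ requesters and $N$ workers, and we put $n=M+N$. Requester $j$ has a binary classification task $\tau_j$ and a private value $v_j\ge0$. Worker $i$ has a public bundle $\Gamma_i$ of tasks and a private cost $c_i>0$ for executing the whole bundle. We write $v(T)$ and $c(S)$ for sums over sets, and $H_M=\sum_{r\le M}1/r$.

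### B. Reliability Level Model

Worker $i$ labels $\tau_j\in\Gamma_i$ correctly with a known probability $\theta_{ij}$, independently of other workers. Task $\tau_j$ has an error target $\beta_j$. The *share* of worker $i$ in task $\tau_j$ is
$$g_{ij}=\frac{(2\theta_{ij}-1)^2}{2\ln(1/\beta_j)}\quad\text{if }\tau_j\in\Gamma_i,\qquad g_{ij}=0\quad\text{otherwise}.$$
Mechanisms receive the shares as rational inputs. A worker set $S$ *covers* a requester set $T$ *at level* $d$ if $\sum_{i\in S}g_{ij}\ge d$ for all $j\in T$.

**Definition 1 (Large Market).** Let $0<\epsilon\le1/8$. Let $\delta$ be $c_0\epsilon^5/\ln^3n$ rounded down to a power of two, where $c_0$ is a sufficiently small absolute constant. A market is *large* if $g_{ij}\le\delta$ for all $i,j$.

This holds when the error targets are small enough, or when individual workers are noisy enough.

### C. Auction Model

Requester $j$ bids $a_j\ge0$ and worker $i$ bids $b_i>0$. The platform serves a set $T$ of requesters, hires a set $S$ of workers, and sets payments. Utilities are quasilinear. The platform's *profit* is its charges minus its payments, and the *social welfare* is $v(T)-c(S)$.

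### D. Design Objectives

**Definition 2 (Admissibility).** A mechanism is *admissible* if the following hold for every outcome of its coins.

- *Accuracy:* $S$ covers $T$ at level 1.
- *Truthfulness:* bidding one's value or cost is a weakly dominant strategy.
- *Individual rationality:* truthful participants have non-negative utility.
- *Self-financing:* the profit is non-negative.

Our lower bounds hold for a larger class.

**Definition 3 (Bayesian Admissibility).** A mechanism that is given independent priors is *Bayesian admissible* if it is accurate, truthful bidding is a Bayes–Nash equilibrium, every type has non-negative expected utility, and the expected profit is non-negative.

## IV. Design Details

### A. Data Aggregation Mechanism

We keep the aggregation rule of CENTURION.

**Lemma 1** ([1, Theorem 1]). *If $S$ covers $j$ at level $d$, then the vote that gives worker $i$ the weight $2\theta_{ij}-1$ errs on $\tau_j$ with probability at most $\beta_j^{\,d}$.*

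### B. Incentive Mechanism

#### 1) Mathematical Formulation

**Definition 4 ($\alpha$-Competitiveness).** Let
$$\mathrm{OPT}_\alpha=\max\{v(T)-\alpha\,c(S):\ S\text{ covers }T\text{ at level }1+\epsilon\}.$$
A mechanism is *$\alpha$-competitive* if, in every large market, its expected welfare under truthful bids is at least $\frac12\mathrm{OPT}_\alpha$. For Bayesian mechanisms we require this only in expectation over the prior.

Thus the benchmark certifies error $\beta_j^{1+\epsilon}$ where the mechanism certifies $\beta_j$. Setting $\alpha=1$ and $\epsilon=0$ gives the welfare problem of [1].

#### 2) Hardness Proof

We first show that it is hard to find *any* set of tasks that pays for its workers, even when some set pays for them logarithmically many times over. We then use private values to put a second logarithmic factor out of the platform's reach.

**Definition 5 (Constraint Graph).** A constraint graph is a $D$-regular multigraph on a set $V$, viewed as a multiset $E$ of $m=D|V|$ arcs $e=(e_1,e_2)$. Each arc has a set $C_e\subseteq\Sigma^2$ of allowed label pairs. The graph is a *Yes-Instance* if some labeling $V\to\Sigma$ satisfies all arcs. It is a *No-Instance* if every labeling violates at least a $\xi$ fraction of them.

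Randomized Gap-ETH [28], [29] concerns 3-CNF formulas with linearly many clauses. It asserts that, for some constant gap, randomized algorithms need exponential time to distinguish satisfiable formulas from those in which every assignment violates that fraction of the clauses. The PCP theorem and Dinur's linear-size preprocessing lemma [27] give the following.

**Lemma 2.** *There are constants $\Sigma$, $D$ and $\xi>0$ for which it is NP-hard to distinguish Yes- from No-Instances on graphs with spectral gap at least $\xi$. Under randomized Gap-ETH, there is $\eta>0$ such that no randomized algorithm does so in time $2^{\eta m}$.*

In the next theorem, a *task type* is a vector of shares.

**Theorem 1.** *Given such a graph and an integer $1\le L\le m$, there is an integer $J=\Theta(L\log(2m/L))$, $J\ge L$, for which the following can be built in time $2^{O(J)}$: at most $2^J$ workers, each of cost at least $2^{-O(J^2)}$, and at most $2^J$ weighted task types of total weight at most $2^{L+1}$. All shares are at most $2^{-L}$. Moreover:*

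- *In a Yes-Instance, a worker set of cost 1 covers types of total weight $L$ at level 2.*
- *In a No-Instance, every worker set $S$ covers types of total weight at most $22\,c(S)$ at level 1.*

*Proof.* Let $R=CL$ for a large integer constant $C$. A *labeled tuple* is a pair $(e,\sigma)$, where $e\in E^R$ and $\sigma$ gives an allowed pair to each coordinate of $e$. A vector $s\in\{1,2\}^R$ selects one end of each coordinate, which gives $e_s\in V^R$ and $\sigma_s\in\Sigma^R$. Below, $e$, $s$ and $u\in V^R$ are uniform. By regularity, so is $e_s$.

For a function $f\ge0$ on labeled tuples and $x\in\Sigma^R$, define
$$|f|_e=\sum_\sigma f(e,\sigma),\qquad f_{e,s}(x)=\sum_{\sigma:\sigma_s=x}f(e,\sigma),\qquad \mu^f_u=\mathbb E[f_{e,s}\mid e_s=u].$$
Put $\mathrm{cost}(f)=\mathbb E_e|f|_e=\mathbb E_u\|\mu_u^f\|_1$.

Identify $\Sigma^R$ with a subset of a field $\mathbb F$ of size $2^k$, where $L\le k=O(R)$. For $h\in\mathbb F$ and $1\le\ell\le L$, divide $\Sigma^R$ into $2^\ell$ *cells* according to the first $\ell$ bits of $hx$. For uniform $h$, two distinct points share a cell with probability $2^{-\ell}$. The market is as follows.

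- **Workers.** Permuting the $R$ coordinates divides the labeled tuples into orbits. For each orbit $O$, create $Z=2^{L+1}|\Sigma|^{2R}$ workers. Each is associated with the function $f=\mathbf 1_O/Z$ and costs $\mathrm{cost}(f)$.
- **Task types.** Create a type $(u,\ell,h,z)$ for each sorted tuple $u\in V^R$, each $\ell$ and $h$, and each of their cells $z$. Its weight is $p_u/|\mathbb F|$, where $p_u$ is the probability that a uniform tuple sorts to $u$. The worker associated with $f$ has share $2\mu_u^f(z)$, where $\mu_u^f(z)=\sum_{x\in z}\mu_u^f(x)$.

Orbits and sorted tuples are multisets of size $R$ from a ground set of size $O(m)$, so there are $2^{O(L\log(2m/L))}$ of them. Each share can be computed by listing the $(2D)^R$ pairs $(e,s)$ with $e_s=u$ and their labels. Shares are at most $2|\Sigma|^{2R}/Z=2^{-L}$, costs are at least $1/(Zm^R)$, and the total weight is $\sum_\ell2^\ell$. This proves the size claims.

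By linearity, a worker set $S$ corresponds to a permutation-invariant function $f$ with values in $[0,1]$. It has $c(S)=\mathrm{cost}(f)$, and it covers $(u,\ell,h,z)$ at level $2\mu_u^f(z)$.

In a Yes-Instance, let $f$ indicate the labeled tuples that agree with a satisfying labeling. It is a union of orbits and has cost 1. Every $\mu_u^f$ is a unit point mass. Hence one cell for each $(u,\ell,h)$ is covered at level 2, and these types have total weight $L$.

For a No-Instance we use two observations, proved in the appendices.

**Observation 1.** *There is a constant $\kappa<1$, independent of $R$, such that $\mathbb E_u\|\mu_u^f\|_2^2\le\kappa^R\,\mathbb E_e|f|_e^2$ for all $f\ge0$.*

**Observation 2.** *If $C$ is large enough, every invariant $f$ with values in $[0,1]$ is a sum $f'+f''$ of non-negative invariant functions with*
$$\mathbb E_u\|\mu_u^{f'}\|_2^2\le2^{-L}\mathrm{cost}(f),\qquad \mathbb E_u\|\mu_u^{f''}\|_2\le\sqrt2\cdot2^{-L}\mathrm{cost}(f).$$

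Fix $u$, and write $\mu,\mu',\mu''$ for the three vectors. The number of cells with $\mu(z)\ge1/2$ is at most $\min\{2^\ell,4\sum_z\mu(z)^2\}$. Also,
$$\mathbb E_h\sum_z\mu(z)^2\le2^{-\ell}\|\mu\|_1^2+\|\mu\|_2^2\le2^{-\ell}\|\mu\|_1^2+2\|\mu'\|_2^2+2\|\mu''\|_2^2 .$$
So the number of covered cells, averaged over $h$ and summed over $\ell$, is at most
$$\sum_{\ell=1}^L\Big(\min\{2^\ell,4\cdot2^{-\ell}\|\mu\|_1^2\}+8\|\mu'\|_2^2+\min\{2^\ell,8\|\mu''\|_2^2\}\Big).$$
The first terms form two geometric series that meet at $2^\ell=2\|\mu\|_1$. For the last terms we use $\min\{a,b\}\le\sqrt{ab}$. The sum is therefore at most
$$8\|\mu\|_1+8L\|\mu'\|_2^2+10\cdot2^{L/2}\|\mu''\|_2 .$$
This expression is unchanged when $u$ is permuted, so its $p_u$-weighted sum equals its mean over uniform $u$. By Observation 2, that mean is at most $(8+4+10)\,\mathrm{cost}(f)$. ∎

For the second logarithm we use equal-revenue values, as in [12]. Let $X\in\{1,2,4,\dots,2^J\}$ satisfy $\Pr[X\ge2^r]=2^{-r}$, so that $\mathbb EX=J/2+1$. A *crowd of weight $w$* consists of $4^J$ requesters of one task type, whose values are independent copies of $w4^{-J}X$. Its expected total value exceeds $wJ/2$.

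**Lemma 3.** *A Bayesian admissible mechanism collects from a crowd of weight $w$ an expected revenue of at most*
$$2w\Pr[\text{some member is served}]+w2^Je^{-2^J/3}.$$

*Proof.* Measure money in units of $w4^{-J}$. Let $x_r$ and $U_r$ be a member's service probability and expected utility when $X=2^r$. Then $U_0\ge0$ and $U_{r+1}\ge U_r+2^rx_r$. Her expected payment is therefore at most
$$\sum_r2^rx_r\big(\Pr[X=2^r]-\Pr[X>2^r]\big)=x_J=2^J\Pr[\text{served and }X=2^J].$$
Hence the revenue is at most $w2^{-J}$ times the expected number of served members with $X=2^J$. The number of members with $X=2^J$ has mean $2^J$ and is at most $4^J$. By the Chernoff bound, it exceeds $2^{J+1}$ with probability at most $e^{-2^J/3}$. ∎

**Theorem 2.** *Fix $\epsilon$. Consider polynomial-time Bayesian admissible mechanisms, which may know all costs.*

*(a) Under randomized Gap-ETH, none is $\alpha$-competitive with $\alpha=o(\log^2M)$.*

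*(b) Suppose that, for some $\eta>0$, SAT on inputs of length $k$ has no randomized algorithm of running time $2^{O(k^\eta)}$. Then none is $\alpha$-competitive with $\alpha=o(\log^2M/\log\log M)$.*

*Proof.* In the market of Theorem 1, replace each type of weight $w$ by a crowd of weight $w/100$. Then $\log M=\Theta(J)$ and $\log n=O(J)$. We will choose $L\ge m^{\Omega(1)}$, so the market is large for all large $m$. Suppose that $\alpha\le LJ/400$.

In a Yes-Instance, $\mathbb E\,\mathrm{OPT}_\alpha\ge LJ/200-\alpha\ge2$ for large $m$. The expected welfare is thus at least 1. The total value never exceeds $4^J$, so the mechanism hires somebody with probability at least $4^{-J}$.

In a No-Instance, individual rationality, self-financing, Lemma 3 and Theorem 1 give
$$\mathbb E\,c(S)\le\mathbb E[\text{revenue}]\le\tfrac{44}{100}\,\mathbb E\,c(S)+4^Je^{-2^J/3}.$$
Every worker costs at least $2^{-O(J^2)}$. So the mechanism hires somebody with probability at most $2^{O(J^2)}e^{-2^J/3}=o(4^{-J})$.

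Running the mechanism on $2\cdot4^J$ independently drawn value profiles therefore distinguishes the two cases in time $2^{O(J)}$.

For (a), take $L=\lceil m/K\rceil$, where the constant $K$ is so large that this time is below $2^{\eta m}$. Then $LJ=\Omega(\log^2M)$. Thus $\alpha=o(\log^2M)$ implies $\alpha\le LJ/400$ for large $m$, which contradicts Lemma 2.

For (b), Lemma 2 gives $m=k^{O(1)}$. Take $L=\lceil m^{\eta'}\rceil$, where $\eta'>0$ is so small that $J=O(k^\eta)$. Then $LJ=\Omega(J^2/\log J)$, and the same argument applies. ∎

#### 3) Proposed Mechanism

A worker must not be able to raise her pay by changing which requesters are served. QUAESTOR therefore prices the requesters using only a sample of workers, none of whom is hired. It then spends the revenue on the remaining workers through posted prices.

Put $\gamma=\epsilon/25$. Order the workers uniformly at random, and let $P$ be the first $\lceil\gamma N\rceil$ of them. The *estimated cost* of a requester set $T$ is
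$$\widehat C(T)=\min\Big\{\tfrac N{|P|}\sum_{i\in P}b_ix_i:\ x\in[0,1]^P,\ \ \tfrac N{|P|}\sum_{i\in P}g_{ij}x_i\ge1+20\gamma\ \ \forall j\in T\Big\},$$
or $\infty$ if the program is infeasible. This function is monotone. It is also subadditive, as one sees by taking coordinatewise maxima of solutions.

**Lemma 4.** *Given a nonempty set $A$ with $\widehat C(A)<\infty$, one can find in polynomial time a nonempty $T'\subseteq A$ that minimizes $\widehat C(T')/|T'|$ up to a factor $\rho=H_M$.*

*Proof.* Minimize $\frac N{|P|}\sum_{i\in P}b_ix_i$ over non-negative $x,y,z$ subject to
$$\sum_{j\in A}y_j=1,\qquad z_{ij}\le\min\{x_i,y_j\},\qquad \tfrac N{|P|}\sum_{i\in P}g_{ij}z_{ij}\ge(1+20\gamma)y_j .$$
Dividing a solution for $\widehat C(T')$ by $|T'|$, with $y=\mathbf 1_{T'}/|T'|$, shows that the optimum $\ell^*$ is at most the best ratio.

Sort $y$ in decreasing order. Since $y$ sums to 1, some $r$ has $ry_{(r)}\ge1/H_M$. Let $T'$ be the first $r$ requesters. For $j\in T'$ we have $\min\{1,x_i/y_{(r)}\}\ge z_{ij}/y_j$. So this vector is feasible for $\widehat C(T')$, and $\widehat C(T')\le\ell^*/y_{(r)}\le rH_M\ell^*$. ∎

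**Algorithm 1: Requester Selection and Pricing**

1. Set $A\leftarrow\{j:\widehat C(\{j\})<\infty\}$, $T\leftarrow\emptyset$ and $t\leftarrow0$.
2. While $A\ne\emptyset$:
   - Find $T'\subseteq A$ by Lemma 4, and set $t\leftarrow\max\{t,\ 4\widehat C(T')/(\gamma|T'|)\}$.
   - If $a_j\ge t$ for all $j\in T'$, move $T'$ from $A$ to $T$, and set $p_j^r\leftarrow t$ for its members.
   - Otherwise, delete from $A$ the members of $T'$ with $a_j<t$.
3. Return $T$ and the budget $B=\sum_{j\in T}p_j^r$.

If $T=\emptyset$, there is no trade. Otherwise, subadditivity gives
$$B\ge4\widehat C(T)/\gamma>0.\tag{1}$$
For a probability vector $y$ on the requesters, let $\pi_i(y)=\sum_jg_{ij}y_j\in[0,\delta]$. Put $\lambda=\gamma/\delta$.

**Algorithm 2: Worker Selection and Pricing**

1. Set $S\leftarrow\emptyset$, and $\omega_j\leftarrow1$ for $j\in T$.
2. For each worker $i\notin P$, in the random order:
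   - Let $y$ be the probability vector on $T$ proportional to $\omega$, and set $p_i^w\leftarrow\frac B2\pi_i(y)$.
   - If $b_i\le p_i^w$, add $i$ to $S$, and set $\omega_j\leftarrow\omega_j(1-\lambda g_{ij})$ for all $j\in T$.
   - If $S$ covers $T$ at level 1, serve $T$ and hire $S$ at the recorded prices, and stop.
3. If the workers run out, cancel: nobody is served, hired, charged or paid.

#### 4) Analysis of the Proposed Mechanism

**Theorem 3.** *In large markets, QUAESTOR is admissible and runs in polynomial time.*

*Proof.* Accuracy holds by construction. Algorithm 1 has at most $M$ rounds and Algorithm 2 at most $N$, and each round takes polynomial time.

Fix the order and the bids of all participants but one. A requester faces non-decreasing prices, and her bid matters only through the first price that it fails to meet. So either she is never served, or she is served exactly when her bid reaches a threshold, which she pays. A worker in $P$ has utility zero whatever she bids. Any other worker receives at most one offer, which does not depend on her bid, and her bid matters only through whether she accepts. This proves truthfulness and individual rationality.

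For self-financing, let $G$ be the sum of the values $\pi_i(y)$ at the offers accepted so far. Each acceptance multiplies $\sum_j\omega_j$ by $1-\lambda\pi_i(y)$, so $\omega_j\le Me^{-\lambda G}$. We have $1-x\ge e^{-x/(1-\gamma)}$ on $[0,\gamma]$, and $(\ln M)/\lambda\le\gamma$. It follows that
$$\sum_{i\in S}g_{ij}\ge(1-\gamma)(G-\gamma)\qquad\text{for all }j\in T.\tag{2}$$
Before the last acceptance, some task was covered below level 1. Hence the final value satisfies $G\le(1-\gamma)^{-1}+\gamma+\delta\le2$. The workers receive $BG/2\le B$. ∎

It remains to show that cancellation is rare. The difficulty is that $T$ was chosen, among exponentially many sets, because it looks cheap on $P$. A union bound over these sets would require shares of order $1/M$. The next lemma shows that inverse polylogarithmic shares suffice. For a worker set $U$ and $\Lambda>0$, define
$$F_U(y,\Lambda)=\frac N{|U|}\sum_{i\in U}\big(\pi_i(y)-c_i/\Lambda\big)^+ .$$

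**Lemma 5.** *In a large market, the following holds with probability at least $1-n^{-2}$. For every suffix $U$ of the order with $|U|\ge\gamma N$, every probability vector $y$ and every $\Lambda>0$,*
$$F_P(y,\Lambda)\le(1+4\gamma)F_U(y,2\Lambda)+\gamma .$$

*Proof.* For $k\ge1$, let $\mathcal F_k$ consist of the sets $\{i:c_i\le c',\ \pi_i(\hat y)>s'\}$, where $c',s'$ are real and $\hat y$ is an average of $k$ unit vectors. Then $|\mathcal F_k|\le(N+1)^2M^k\le n^{k+2}$.

If $Y$ is hypergeometric with mean $\nu$, then $\mathbb Ee^{\theta Y}\le\exp(\nu(e^\theta-1))$ for all real $\theta$ [30, Theorem 4]. Taking $\theta=\pm\gamma$ gives $\Pr[|Y-\nu|>\gamma\nu+t/\gamma]\le2e^{-t}$. Apply this with $t=8k\ln n$ to the intersection of each $W\in\mathcal F_k$ with $P$ and with each suffix. The total failure probability is at most $\sum_k2n^{3-7k}\le n^{-2}$. Outside that event, for all $k$, all $W\in\mathcal F_k$ and all suffixes $U$ with $|U|\ge\gamma N$,
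$$\frac N{|P|}|W\cap P|\le\frac{1+\gamma}{1-\gamma}\cdot\frac N{|U|}|W\cap U|+\frac{24k\ln n}{\gamma^2}.\tag{3}$$

Now fix $y$ and $\Lambda$. For $0<s\le\delta$, let
$$A_s=\{i:c_i\le s\Lambda,\ \pi_i(y)>s\},\qquad A'_s=\{i:c_i\le s\Lambda,\ \pi_i(y)>(1-\gamma)s\}.$$
Draw $k(s)=\lceil16\delta\ln n/(\gamma^2s)\rceil$ independent indices from $y$, and let $\hat y$ be their empirical distribution. Each $\pi_i(\hat y)$ is an average of independent terms in $[0,\delta]$ with mean $\pi_i(y)$. By the Chernoff bound, each worker violates the following with probability at most $1/n$:

- if $\pi_i(y)>s$, then $\pi_i(\hat y)>(1-\gamma/2)s$;
- if $\pi_i(y)\le(1-\gamma)s$, then $\pi_i(\hat y)\le(1-\gamma/2)s$.

Since $N<n$, some $\hat y$ works for all workers. So there is $W\in\mathcal F_{k(s)}$ with $A_s\subseteq W\subseteq A'_s$. Thus (3) holds with $A_s$ on the left, $A'_s$ on the right, and $k=k(s)$.

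Next, observe that
$$\int_0^\delta\frac N{|P|}|A_s\cap P|\,ds=F_P(y,\Lambda),\qquad\int_0^\delta\frac N{|U|}|A'_s\cap U|\,ds\le\frac{F_U(y,2\Lambda)}{1-\gamma}.$$
The range $s<\delta/n$ contributes at most $\delta$ to the first integral. Over $[\delta/n,\delta]$, the last term of (3) integrates to $O(\delta\gamma^{-4}\ln^3n)$. For small $c_0$, these two errors total at most $\gamma$. Finally, $(1+\gamma)/(1-\gamma)^2\le1+4\gamma$. ∎

**Theorem 4.** *In every large market, the expected welfare of QUAESTOR is at least $(1-1/n)\,\mathrm{OPT}_\alpha$, where $\alpha=200\rho H_M/\epsilon=200H_M^2/\epsilon$.*

*Proof.* Let $(T^*,S^*)$ attain $\mathrm{OPT}_\alpha$. Welfare is the sum of all utilities and the profit, and each of these is non-negative. So we may assume $T^*\ne\emptyset$, which implies $N\ge1/\delta$.

*Requester prices are low.* Let $Y=\frac N{|P|}c(S^*\cap P)$, so that $\mathbb EY=c(S^*)$. By the Chernoff bound for sampling without replacement,
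$$\tfrac N{|P|}\sum_{i\in S^*\cap P}g_{ij}\ge(1-\gamma)(1+\epsilon)\ge1+20\gamma\qquad\text{for all }j\in T^*,$$
except with probability $Me^{-\gamma^3/(2\delta)}\le n^{-3}$. In that case $\widehat C(T^*)\le Y$.

While $r\ge1$ members of $T^*$ remain in $A$, the best ratio in Lemma 4 is at most $Y/r$. The same bound held in all earlier rounds, so $t\le4\rho Y/(\gamma r)$. Each $j\in T^*$ leaves $A$ at some price $t_j$, which she either accepts or refuses. Summing over the order of departure gives $\sum_{j\in T^*}t_j\le4\rho H_MY/\gamma$. If there is no cancellation, requester $j$ has utility at least $v_j-t_j$. Then
$$\text{welfare}\ge v(T^*)-4\rho H_MY/\gamma.\tag{4}$$

*Cancellation is rare.* Suppose $T\ne\emptyset$. Let $\Lambda=B/4$, and let $x$ attain $\widehat C(T)$. For every probability vector $y$ on $T$, (1) gives
$$F_P(y,\Lambda)\ge\tfrac N{|P|}\sum_{i\in P}x_i\big(\pi_i(y)-c_i/\Lambda\big)\ge1+20\gamma-\widehat C(T)/\Lambda\ge1+19\gamma .$$
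On the event of Lemma 5, every suffix $U$ with $|U|\ge\gamma N$ therefore has $F_U(y,2\Lambda)\ge1+13\gamma$.

For the analysis, let Algorithm 2 continue through all workers. Let $X_k$ be the increase of $G$ at position $k$, and let $\bar X_k$ be its expectation given the earlier positions. The worker at position $k$ is uniform in the remaining suffix $U$, and she accepts when $c_i\le2\Lambda\pi_i(y)$. Hence $\bar X_k\ge F_U(y,2\Lambda)/N$. At least $(1-3\gamma)N$ positions after $P$ have $|U|\ge\gamma N$. On the event of Lemma 5, it follows that $\sum_k\bar X_k\ge1+9\gamma$.

We have $0\le\lambda X_k\le\gamma$, and $e^{-x}\le1-(1-\gamma)x$ on $[0,\gamma]$. So the partial products of $\exp(\lambda(1-\gamma)\bar X_k-\lambda X_k)$ form a supermartingale. By Markov's inequality,
$$G\ge(1-\gamma)\sum_k\bar X_k-\gamma,$$
except with probability $e^{-\lambda\gamma}\le n^{-3}$. When both events hold, $G\ge1+6\gamma$, and (2) shows that $T$ is covered.

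*Conclusion.* Inequality (4) fails with probability at most $n^{-2}+2n^{-3}\le1/n$, and welfare is never negative. The expected welfare is thus at least
$$(1-1/n)\,v(T^*)-100\rho H_M\,c(S^*)/\epsilon\ \ge\ (1-1/n)\,\mathrm{OPT}_\alpha .\qquad∎$$

## V. Performance Evaluation

Our evaluation is analytic. We compare QUAESTOR with two baselines, each of which gives up one requirement.

### A. Baseline Methods

The *Exhaustive* auction is QUAESTOR with Lemma 4 replaced by exhaustive search, so that $\rho=1$.

The *Pay-as-Bid* rule assumes that bids are true. Let $C(T)$ be the least cost of a vector in $[0,1]^N$ that covers $T$ at level $1+\epsilon$. For each requester $k$ with $C(\{k\})<\infty$, the rule keeps the requesters with $C(\{j\})\le C(\{k\})$ and solves
$$\max\ \sum_jv_jy_j-2\ln M\sum_ic_ix_i\quad\text{s.t.}\quad 0\le z_{ij}\le\min\{x_i,y_j\},\ \ y_j\le1,\ \ \sum_ig_{ij}z_{ij}\ge(1+\epsilon)y_j .$$
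Among the empty set and all level sets $T_\theta=\{j:y_j\ge\theta\}$ so obtained, it chooses $T$ to maximize $v(T)-2C(T)$. It then rounds an optimal vector for $C(T)$ independently, up to $n$ times. If some attempt covers $T$ at level 1 at cost at most $2C(T)$, it trades at the bids. Otherwise there is no trade.

### B. Results

**Theorem 5.** *In large markets, the Exhaustive auction is admissible and $(200H_M/\epsilon)$-competitive. For large $M$, every $\alpha$-competitive Bayesian admissible mechanism has $\alpha=\Omega(\epsilon^{-1}\log M)$, whatever its running time.*

*Proof.* The first claim follows from the proofs of Theorems 3 and 4 with $\rho=1$.

For the second, take one crowd of weight $1/8$ with $J=\lfloor\log_4M\rfloor$, and give the other requesters zero value and zero shares. Take $N$ workers with share $(1+\epsilon)/N$ in the crowd's tasks, and let $N\to\infty$. Independently, each worker is *expensive* with probability $4\epsilon$ and then costs $1/N$. Otherwise she costs $\epsilon/N$. Hiring everybody shows that $\mathbb E\,\mathrm{OPT}_\alpha\ge J/16-5\epsilon\alpha$.

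Suppose a worker is hired with probability $x$ when expensive. Her expensive type must receive at least $x/N$ in expectation. Her cheap type can imitate it, and so receives at least $(1-\epsilon)x/N$. The total expected payment is therefore at least $\frac7{32\epsilon N}$ times the expected number of expensive workers hired.

Serving anyone leaves at most $\epsilon N$ workers unhired. With probability tending to 1, at least $3\epsilon N$ workers are expensive. So if $p$ is the probability that somebody is served, the expected payment is at least $\frac7{16}p-o_N(1)$. By Lemma 3, the expected revenue is at most $\frac14p+2^Je^{-2^J/3}$.

For large $N$, self-financing thus forces $p=O(2^Je^{-2^J/3})$. The expected welfare is at most $2^Jp$, which tends to 0 as $M$ grows. Competitiveness then requires $5\epsilon\alpha\ge J/16-o(1)$. ∎

**Theorem 6.** *In large markets and on true bids, Pay-as-Bid runs in polynomial time and is accurate, individually rational, self-financing and $(2+2\ln M)$-competitive.*

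*Proof.* Whenever it trades, $v(T)\ge2C(T)\ge c(S)$, so only competitiveness needs an argument. Let $S^*$ cover $T^*\ne\emptyset$ at level $1+\epsilon$, and let $k\in T^*$ maximize $C(\{k\})$. The program for $k$ has value at least $v(T^*)-2\ln M\cdot c(S^*)$.

As in Lemma 4, $C(T_\theta)\le\sum_ic_ix_i/\theta$. Also, $C(T_\theta)\le M\,C(\{k\})\le M\,c(S^*)$. Use the first bound for $\theta\ge1/M$ and the second for smaller $\theta$. This gives
$$\int_0^1\big(v(T_\theta)-2C(T_\theta)\big)\,d\theta\ \ge\ v(T^*)-(2+2\ln M)\,c(S^*).$$
The chosen set is at least as good as this average. By the Chernoff and Markov inequalities, each rounding attempt succeeds with probability at least $1/3$. So some attempt succeeds with probability above $1/2$. ∎

Table I collects the results.

**Table I.** The factor $\alpha$ for self-financing rules in large markets, with $\epsilon$ fixed.

| Truthful | Polynomial time | Achieved | Impossible |
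|---|---|---|---|
| no | yes | $O(\log M)$ | – |
| yes | no | $O(\log M)$ | $o(\log M)$ |
| yes | yes | $O(\log^2M)$ | $o(\log^2M)$, under randomized Gap-ETH |

## VI. Conclusion

In large markets, a small accuracy slack lets a truthful multi-requester platform finance itself without priors, while competing with an optimum whose costs are inflated by $O(\epsilon^{-1}\log^2M)$. For fixed slack and under randomized Gap-ETH, no polynomial-time mechanism improves this order, although one logarithm suffices without either truthfulness or the time limit. We leave open the weakest large-market condition that suffices, and the optimal joint dependence on $\epsilon$ and $M$ in polynomial time.

## Appendix A: Proof of Observation 1

First let $R=1$. Write $t_e=|f|_e$, and normalize so that $\mathbb Et_e^2=1$. For fixed $t$, the left side is convex in $f$. So we may assume that $f(e,\cdot)$ puts all its mass on one allowed pair $\sigma^e$. Then $\|f_{e,s}\|_2=t_e$. Since $\mu_u$ is a conditional mean,
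$$\zeta:=1-\mathbb E_u\|\mu_u\|_2^2=\mathbb E_{e,s}\|f_{e,s}-\mu_{e_s}\|_2^2 .$$
It follows that $\mathbb E(t_e-\|\mu_{e_s}\|_2)^2\le\zeta$, and hence $\mathbb E(\|\mu_{e_1}\|_2-\|\mu_{e_2}\|_2)^2\le4\zeta$. By the spectral gap, $\|\mu_u\|_2$ has variance $O(\zeta)$. So $t$ is within $O(\sqrt\zeta)$ in $L^2$ of a non-negative constant. That constant is $1\pm O(\sqrt\zeta)$, because $\mathbb Et_e^2=1$. Thus $\Pr[t_e<1/2]=O(\zeta)$.

Give each vertex $u$ a label that maximizes $\mu_u$. Suppose that arc $e$ is violated and $t_e\ge1/2$. For some $s$, the label $x=\sigma^e_s$ differs from the label $x'$ given to $e_s$. Since $\mu_{e_s}(x')\ge\mu_{e_s}(x)$,
$$\|f_{e,s}-\mu_{e_s}\|_2^2\ge(t_e-\mu_{e_s}(x))^2+\mu_{e_s}(x)^2\ge t_e^2/2\ge1/8 .$$
So the labeling violates an $O(\zeta)$ fraction of the arcs. In a No-Instance this fraction is at least $\xi$. Hence $\zeta\ge1-\kappa$ for a constant $\kappa<1$.

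For general $R$, the maps $f\mapsto\mu^f$ and $f\mapsto|f|$ are the $R$-th tensor powers of their one-coordinate versions. Both preserve non-negativity, and maps that act on different coordinates commute. Replace the first map by the second, one coordinate at a time. At each step, apply the case $R=1$ with the indices of all other coordinates fixed, and then average over their vertices or arcs and sum over their labels. Each step contributes a factor $\kappa$. ∎

## Appendix B: Proof of Observation 2

Let $t_0=(3C|\Sigma|^2)^{2L}$. Let $f'$ be the restriction of $f$ to the tuples $e$ with $|f|_e\le t_0$, and let $f''=f-f'$. Both are invariant. By Observation 1,
$$\mathbb E_u\|\mu_u^{f'}\|_2^2\le\kappa^{CL}t_0\,\mathrm{cost}(f)\le2^{-L}\mathrm{cost}(f),$$
provided that $C\ge2$ satisfies $\kappa^C(3C|\Sigma|^2)^2\le1/2$.

Now take $e$ with $|f|_e>t_0$. If $\sigma$ and $\sigma'$ differ in $d$ coordinates, then $\Pr_s[\sigma_s=\sigma'_s]\le2^{-d}$. For a given $\sigma$, at most $\binom R{2L}|\Sigma|^{4L}\le4^{-L}t_0$ labels $\sigma'$ have $d\le2L$. Since $f\le1$,
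$$\mathbb E_s\|f_{e,s}\|_2^2=\sum_{\sigma,\sigma'}f(e,\sigma)f(e,\sigma')\Pr_s[\sigma_s=\sigma'_s]\le|f|_e\big(4^{-L}t_0+4^{-L}|f|_e\big)\le2\cdot4^{-L}|f|_e^2 .$$
The triangle inequality and Jensen's inequality now give
$$\mathbb E_u\|\mu_u^{f''}\|_2\le\mathbb E_{e,s}\|f''_{e,s}\|_2\le\sqrt2\cdot2^{-L}\mathrm{cost}(f).\qquad∎$$
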